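# The Doubly Nonnegative Hierarchy for Rank-One Tensor Approximation: Exact Generic Rate and Typical Non-Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hierarchy of doubly nonnegative (DNN) relaxations that Hu, Sun and Toh introduced for best nonnegative rank-one approximations of tensors. For almost every multi-form of even degrees, we show that some level is tight if and only if the basic sum of squares bound is tight on the support of the minimizer. For the same multi-forms, the $r$th root of the error at level $r$ converges, and we give a formula for its limit. When all dimensions are at least two, the hierarchy terminates for almost every tensor of a given format if and only if the order is at most two. For a Gaussian tensor of fixed order at least three, with any partial symmetry and all dimensions equal to $n$, the probability that at least one level is tight is $e^{-\Theta(n)}$.

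**Keywords.** Tensor, nonnegative rank-one approximation, doubly nonnegative relaxation, finite convergence, convergence rate, random tensor.

## 1. Introduction

Many methods for decomposing multiway data into nonnegative parts compute one rank-one term at a time. Finding the best such term amounts to minimizing a multi-form over a product of nonnegative spheres, which is NP-hard. Hu, Sun and Toh [10] proposed a hierarchy of DNN relaxations for this problem. They proved that it converges and left the complexity of the underlying Positivstellensatz open. On the basis of experiments, they suggested that the zero-th level is already tight with high probability for random data.

Known results do not decide how this hierarchy behaves on typical instances. For one block of variables, the quantitative Pólya theorem [14] bounds the error at level $r$ by $O(1/r)$. For other sum of squares (SOS) hierarchies there are polynomial worst case rates, some of them sharp [5, 8], and exponential upper bounds under local optimality conditions [1]. Lasserre's hierarchy terminates generically in the Archimedean case [13], while the failures of Parrilo's hierarchy occur on the boundary of the copositive cone [11]. For Gaussian symmetric matrices, the basic DNN relaxation is asymptotically tight over the simplex [7]. The result closest to ours is due to Bandeira, Kunisky and Wein [2], who showed that it is not tight over the nonnegative sphere. These last two results concern the zero-th level and order two.

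This article treats all levels and all orders. For almost every multi-form of even degrees, we characterize termination and determine the exact exponential rate of the error (Theorem 3.5). The same conclusions hold for almost every tensor whose best nonnegative rank-one approximation is nonzero. Generic termination holds for matrices, but fails in every format of order at least three with dimensions at least two (Theorem 3.6). For Gaussian tensors of fixed order at least three and common dimension $n$, every level fails to be tight, except on an event of probability $e^{-\Theta(n)}$ (Theorem 4.3). Thus the tightness observed in [10] does not persist in high dimension, and raising the level does not restore it.

Section 2 fixes the notation and the genericity conditions. Section 3 proves the termination criterion, a lower bound on the error, and a matching upper bound. Random tensors are treated in Section 4. Section 5 gives examples and Section 6 concludes.

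## 2. Preliminaries

### 2.1. The DNN hierarchy

Let $x=(x^{(1)},\dots,x^{(p)})$ with $x^{(i)}\in\mathbb R^{n_i}$. A single index $j$ runs over the coordinates of all blocks. Let $f$ be a multi-form of even degree $d_i\ge2$ in $x^{(i)}$. With $e$ the all-ones vector, put
$$g(x)=\prod_i\|x^{(i)}\|^{d_i},\qquad s(x)=\prod_i e^{\mathsf T}x^{(i)},$$
$$f_{\min}=\min\{f(x):x\ge0,\ \|x^{(i)}\|=1\text{ for all }i\},\qquad h=f-f_{\min}\,g .$$
Let $\Delta$ be the product of the standard simplices. Then $h\ge0$ on $\Delta$, and its zeros there are the rescaled minimizers.

Let $\mathcal N$ denote the multi-forms with nonnegative coefficients. Let $\Sigma^+$ denote the sums $\sigma+\nu$, where $\sigma$ is SOS and $\nu\in\mathcal N$ has the same multidegree. In each multidegree $\Sigma^+$ is closed, since a bound on $\sigma+\nu$ over $\Delta$ bounds both summands. The error of level $r$ of the DNN hierarchy is
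$$\varepsilon_r(f)=\min\{\varepsilon:\ s^{2r}(h+\varepsilon g)\in\Sigma^+\}\ \ge0 .$$
The hierarchy *terminates* if $\varepsilon_r(f)=0$ for some $r$. In [10] each block may have its own level. By monotonicity [10, Proposition 3.5], this gives the same notion of termination.

We use Pólya's theorem in the following form [10, Proposition 3.3]. If a multi-form is positive on $\Delta$, then its product with $\prod_i(e^{\mathsf T}x^{(i)})^{r_i}$ lies in $\mathcal N$ for all sufficiently large $r_1,\dots,r_p$.

### 2.2. Nonnegative tensor approximation

Let $\mathcal A\in\bigotimes_i\operatorname{Sym}(\otimes^{\alpha_i}\mathbb R^{n_i})$. We call $\alpha=(\alpha_1,\dots,\alpha_p)$ the *format* and $D=\sum_i\alpha_i$ the *order*. Write $\mathcal A(x)=\langle\mathcal A,x^{\otimes\alpha}\rangle$, and let $\lambda(\mathcal A)$ be its maximum over the nonnegative multi-sphere. The best nonnegative rank-one approximation is nonzero exactly when $\lambda(\mathcal A)>0$.

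Following [10, Section 3.1], we append a variable $t_i$ to each block of odd degree and apply the hierarchy to
$$f_{\mathcal A}=-\mathcal A(x)\prod_{\alpha_i\text{ odd}}t_i .$$
If $\lambda(\mathcal A)>0$, then $f_{\min}=-\lambda(\mathcal A)\prod_{\alpha_i\text{ odd}}c_i$, where $c_i=\max_\phi\sin\phi\cos^{\alpha_i}\phi$. In that case every minimizer has all $t_i>0$.

### 2.3. Regular multi-forms

Let $a\in\Delta$ be a zero of $h$, and let $F$ be its support. A subscript $F$ means that the variables outside $F$ are set to zero. The affine hull of the face $\Delta_F$ is
$$E=\{z\in\mathbb R^F:\ e^{\mathsf T}z^{(i)}=1\text{ for all }i\}.$$
We call $f$ *regular* if the following conditions hold.

- **(R1)** The point $a$ is the only zero of $h$ in $\Delta$.
- **(R2)** $\partial_jh(a)>0$ for all $j\notin F$.
- **(R3)** The Hessian of $h|_E$ is positive definite at every zero that is a local minimizer of $h|_E$.

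These conditions are of the kind used in [12, 13], except that (R3) also concerns infeasible points.

**Proposition 2.1.** *If all $\alpha_i$ are even, then $f_{\mathcal A}$ is regular for almost every $\mathcal A$. In any format, it is regular for almost every $\mathcal A$ with $\lambda(\mathcal A)>0$.*

*Proof.* The convex function $\lambda$ is differentiable almost everywhere. Each maximizer $x$ gives a subgradient $x^{\otimes\alpha}$, which determines $x$. So the maximizer is almost always unique.

At each point of the multi-sphere, the linear map taking $\mathcal A$ to the tangential gradient of $\mathcal A(x)$ is onto. By parametric transversality, almost every $\mathcal A$ therefore has two further properties. Its restriction to each coordinate sub-multi-sphere is a Morse function. At a critical point of such a restriction, the partial derivatives in the omitted variables are all nonzero. In an even format these facts give (R1)–(R3), since optimality implies $\partial_jh(a)\ge0$.

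In an odd block, write $(x^{(i)},t_i)=(y^{(i)}\cos\phi_i,\sin\phi_i)$ with $\|y^{(i)}\|=1$. In an even block put $y^{(i)}=x^{(i)}$. Where $f_{\mathcal A}\ne0$,
$$\log|f_{\mathcal A}|=\log|\mathcal A(y)|+\sum_{\alpha_i\text{ odd}}\log|\sin\phi_i\cos^{\alpha_i}\phi_i| .$$
Each term of the last sum has negative second derivative. Hence uniqueness and both nondegeneracy properties carry over at nonzero critical values. This suffices when $\lambda(\mathcal A)>0$. ∎

## 3. Convergence of the DNN Hierarchy

In this section $c$ and $C$ denote positive constants independent of $r$.

### 3.1. Reduction to a face

**Proposition 3.1.** *For every $f$ and every zero $a\in\Delta$ of $h$, we have $\varepsilon_r(f_F)\le\varepsilon_r(f)$. Moreover, $\varepsilon_r(f_F)=0$ if and only if $h_F$ is SOS.*

*Proof.* The minima of $f$ and $f_F$ agree, and setting variables to zero preserves $\Sigma^+$. This gives the inequality.

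Suppose that $s_F^{2r}h_F=\sum_kq_k^2+\nu$ with $\nu\in\mathcal N$. Evaluation at $a$ gives $\nu(a)=0$, so $\nu=0$. If $r\ge1$, each $q_k$ vanishes on the hyperplanes $e^{\mathsf T}x_F^{(i)}=0$ and is divisible by $s_F$. Cancelling $s_F^2$ repeatedly shows that $h_F$ is SOS. The converse is clear. ∎

**Proposition 3.2.** *If (R1) and (R2) hold, there are $r_0$ and $C$ such that $\varepsilon_{r+r_0}(f)\le C\varepsilon_r(f_F)$ for all $r$.*

*Proof.* Put $u_i=e^{\mathsf T}x_F^{(i)}$, $u=\prod_iu_i$ and $t(x)=\sum_{j\notin F}x_j$. Define
$$\pi(x)^{(i)}=x_F^{(i)}+(e^{\mathsf T}x^{(i)}-u_i)\,a^{(i)} .$$
This linear map has nonnegative coefficients, fixes $\mathbb R^F$, and preserves the block sums. The multi-form
$$H=s^{2k}h-u^{2k}\,h\circ\pi$$
vanishes on $\mathbb R^F$.

We claim that $H\ge ct$ on $\Delta$ for some $k$. By Euler's identity, the derivative of $h$ at $a$ in the direction $x-\pi(x)$ is $\sum_{j\notin F}x_j\partial_jh(a)$. Thus (R2) gives $H\ge h-h\circ\pi\ge ct$ on a neighborhood of $a$ in $\Delta$ that does not depend on $k$. On the rest of $\Delta$ we have $h\ge c'>0$, $h\circ\pi\le h+Ct$ and $u\le e^{-t}$. For $k\ge C/c'$, it follows that
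$$H\ge c'(1-e^{-2kt})-Cte^{-2kt}\ge\tfrac{c'}2(1-e^{-2kt})\ge ct .$$

Next we show that $s^lH\in\mathcal N$ for large $l$. This is an instance of Pólya's theorem with zeros (cf. [6]). The coefficient of $x^\beta$ in $s^lH$ is a positive multiple of
$$\sum_\gamma H_\gamma\prod_j\kappa_j\Big(\kappa_j-\frac1{N_j}\Big)\cdots\Big(\kappa_j-\frac{\gamma_j-1}{N_j}\Big).$$
Here $N_j\ge l$ is the degree of $s^lH$ in the block containing $j$, and $\kappa_j=\beta_j/N_j$. Every term has a factor $\kappa_j$ with $j\notin F$. The sum is therefore $H(\kappa)+O(t(\kappa)/l)$, which is nonnegative for large $l$.

Choose $C$ so that $H'=Cs^{2k}g-u^{2k}g\circ\pi$ is positive on $\Delta$. Then choose $l$ with $s^{2l}H,\ s^{2l}H'\in\mathcal N$. For $\varepsilon=\varepsilon_r(f_F)$,
$$s^{2(r+k+l)}(h+C\varepsilon g)=s^{2l}u^{2k}\,\big[s_F^{2r}(h_F+\varepsilon g_F)\big]\circ\pi+s^{2r+2l}(H+\varepsilon H').$$
Both terms on the right belong to $\Sigma^+$. ∎

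### 3.2. The rate constant and dual functionals

Write $|z|^\kappa=\prod_{j\in F}|z_j|^{\kappa_j}$, with $0^0=1$. This function is upper semicontinuous in $(z,\kappa)$. For $\kappa\in\Delta_F$, the maximum of $x^\kappa$ over $\Delta_F$ is $\kappa^\kappa$. For $z\in E$, define
$$R(z)=\max\Big\{\frac{|z|^\kappa}{a^\kappa}:\ \kappa\in\Delta_F,\ |z|^\kappa\ge\kappa^\kappa\Big\},\qquad R_*=\inf_{z\in E,\ h(z)<0}R(z), \tag{1}$$
where $\inf\emptyset=\infty$. The point $\bar\kappa$ with blocks $|z^{(i)}|/\|z^{(i)}\|_1$ is feasible in (1), and
$$R(z)\ \ge\ \frac{|z|^{\bar\kappa}}{\bar\kappa^{\bar\kappa}}=\prod_i\|z^{(i)}\|_1 . \tag{2}$$
The last product exceeds one if $z\notin\Delta_F$.

Propositions 3.3 and 3.4 concern only $f_F$. For the rest of this subsection and in their proofs we discard the other variables, so that $a>0$ and $\Delta=\Delta_F$.

Restriction to $E$ identifies the multi-forms of degrees $d_i+2r$ with the polynomials on $E$ of degree at most $d_i+2r$ in block $i$. Call a linear functional $L$ on this space *admissible* if it is nonnegative on squares and on monomials. These are exactly the functionals that are nonnegative on $\Sigma^+$. Expanding products of the block sums shows that an admissible $L$ satisfies
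$$0\le L(x^\beta)\le L(1). \tag{3}$$

### 3.3. A lower bound

The next result needs no regularity.

**Proposition 3.3.** *Let $z\in E$ satisfy $h(z)<0$, and let $\theta>R(z)$. Then $\varepsilon_r(f_F)\ge c\,\theta^{-2r}$ for all large $r$.*

*Proof.* Let $\omega$ be the uniform probability measure on $\Delta$. Choose $b>0$ with $h(z)+b\int h\,d\omega<0$. Put $N=2r+\max_id_i$ and
$$L(q)=q(a)+\theta^{-N}\Big(q(z)+b\int q\,d\omega\Big).$$
This functional is nonnegative on squares. To prove admissibility, it suffices to check the monomials $x^\beta$ of degree $N$ in every block. Put $\kappa=\beta/N$. Dirichlet's integral and the multinomial theorem give
$$\int x^\beta d\omega=\prod_i\binom{N+n_i-1}{n_i-1}^{-1}\binom{N}{\beta^{(i)}}^{-1}\ge(N+1)^{-\sum_in_i}\,(\kappa^\kappa)^N .$$

If $|z|^\kappa<\theta a^\kappa$, then $\theta^{-N}|z^\beta|\le a^\beta$. The remaining points $\kappa\in\Delta$ form a compact set. On this set $|z|^\kappa/\kappa^\kappa<1$, because $\theta>R(z)$. The ratio is thus at most $1-\delta$ there, for some $\delta>0$. For these $\kappa$ and all large $N$, we get $|z^\beta|\le b\int x^\beta d\omega$.

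In both cases $L(x^\beta)\ge0$. Hence $0\le L(h)+\varepsilon_r(f_F)L(g)$. Since $L(h)=-c\theta^{-N}$ and $L(g)\le C$, the result follows. ∎

### 3.4. A matching upper bound

We now show that no other functional gives a better exponent.

**Proposition 3.4.** *Suppose that (R1) and (R3) hold, and let $1<\theta<R_*$. Then $\varepsilon_r(f_F)<\theta^{-2r}$ for all large $r$.*

*Proof.* Suppose that the inequality fails for infinitely many $r$. For these $r$, separate $h+\frac12\theta^{-2r}g$ from $\Sigma^+$ by an admissible functional $L_r$. By (3), we may normalize $L_r(1)=1$. Pólya's theorem gives $L_r(g)\ge c$ for large $r$, and so
$$L_r(h)\le-c\,\theta^{-2r}. \tag{4}$$

Let $Z$ be the set of zeros of $h|_E$ that are local minimizers. It is semialgebraic, and discrete by (R3), so it is finite. Also $Z\cap\Delta=\{a\}$. Let $J$ be the ideal of polynomials on $E$ that vanish on $Z$. Fix finitely many generators $q_j$ of $J$, and put
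$$Q=\sum_jq_j^2,\qquad\tau_r=L_r(Q)+\theta^{-2r}.$$

*Step 1: a rescaled limit.* Fix a polynomial $v$. The numbers $m_k=L_r(q_j^2v^{2k})$ are defined for $0\le k\le K=\lfloor c_vr\rfloor$, for a suitable $c_v>0$. They are nonnegative, and $m_k^2\le m_{k-1}m_{k+1}$ by the Cauchy–Schwarz inequality. Moreover, $m_0\le\tau_r$, and $m_K\le C_v^K$ by (3). Since $\tau_r^{-1/K}\le\theta^{2r/K}$ is bounded,
$$m_k\le m_0^{1-k/K}m_K^{k/K}\le\tau_r(C_v')^k .$$
For $q=\sum_jv_jq_j\in J$, use
$$L_r(q_j^2v_j^2v^{2k})^2\le L_r(q_j^2v_j^4)\,L_r(q_j^2v^{4k}).$$
For each $k$ and all large $r$, this yields
$$L_r(q^2v^{2k})\le C_{q,v}^{\,k+1}\,\tau_r. \tag{5}$$

Squares of elements of $J$ span $J^2$. Along a diagonal subsequence, $L_r/\tau_r$ therefore converges on $J^2$ to a linear functional $\Lambda$.

We apply the theorem of Berg and Maserick [3]. It states that a functional on real polynomials is represented by a compactly supported positive measure if it is nonnegative on squares and has absolute value at most $C^{|\beta|+1}$ on each monomial $x^\beta$. Taking $v=1+\|x\|^2$ in (5) verifies this bound for $\Lambda(q^2\,\cdot\,)$. So each $q\in J$ has a compactly supported measure $\mu_q$ on $E$ with
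$$\Lambda(q^2v)=\int v\,d\mu_q\quad\text{for all polynomials }v.$$
Put $\mu=\sum_j\mu_{q_j}$. The measures $Q\mu_q$ and $q^2\mu$ have the same moments, so they are equal. Hence
$$\mu_q=q^2\varrho\ \text{ on }E\setminus Z,\qquad\text{where }\varrho=Q^{-1}\mu|_{E\setminus Z}. \tag{6}$$

*Step 2: $h$ is positive on $\operatorname{supp}\mu\setminus Z$.* Suppose that $z$ belongs to this set and $h(z)\le0$. Then $z\notin\Delta$, and $z$ is a limit of points at which $h<0$. Take a limit point $\kappa$ of the corresponding maximizers in (1). Upper semicontinuity gives $|z|^\kappa\ge\kappa^\kappa$ and $|z|^\kappa\ge R_*a^\kappa$. In particular, $\operatorname{supp}\kappa\subseteq\operatorname{supp}z$.

On that face of $\Delta$, the function $\log(|z|^\kappa/\kappa^\kappa)$ is continuous and concave in $\kappa$. It is positive at $\bar\kappa$ by (2). Moving $\kappa$ slightly toward $\bar\kappa$ and then approximating, we obtain a rational $\kappa\in\Delta$ with
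$$|z|^\kappa>\kappa^\kappa,\qquad|z|^\kappa>\theta a^\kappa .$$

The polynomial $\varphi(x)=\prod_{z'\in Z\setminus\{a\}}\|x-z'\|^2$ is positive on $\Delta$ and at $z$. By Pólya's theorem, it agrees on $E$ with an element of $\mathcal N$ of some degree $l$ in every block. Take $m$ large with $m\kappa$ integral. Then $w=x^{m\kappa}\varphi$ is represented in $\mathcal N$ with degree $\ell=m+l$ in every block, and
$$|w(z)|>\max\big\{\max_\Delta w,\ \theta^\ell w(a)\big\}.$$
After multiplying $w$ by a positive constant, we can choose $b$ and $M$ such that
$$0<w(a)<b<M<1<|w(z)|,\qquad\max_\Delta w<M,\qquad b\,\theta^\ell<1 .$$

The polynomial $q=w(w-w(a))$ lies in $J$ and is nonzero at $z$. By (6), $z\in\operatorname{supp}\mu_q$. Thus $\int(w^{2k}-1)\,d\mu_q>0$ for some fixed $k$. In other words,
$$\Lambda(P(w))>0,\qquad\text{where }P(t)=t^2(t-w(a))^2(t^{2k}-1). \tag{7}$$

Let $A=4/(1-M)$. For all large odd $T$, we claim that
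$$P(t)\le A\big(t^T(t-M)+b^T\big)\qquad\text{for all }t\in\mathbb R. \tag{8}$$
There are four ranges to check.

- If $|t|\ge1$, then $P(t)\le4|t|^{2k+4}$ and $t^T(t-M)\ge(1-M)|t|^{T+1}$.
- On $[-1,0]\cup[M,1]$, the left side is nonpositive and the right side is positive.
- On $[0,b]$, the left side is nonpositive and $t^T(t-M)\ge-b^T$.
- On $[b,M]$, the left side is at most a negative constant and the right side is at least $-AM^T$.

By Pólya's theorem, $M-w$ agrees on $E$ with an element of $\mathcal N$ of some degree $\ell'\ge\ell$ in every block. Let $T$ be the largest odd integer with $T\ell+\ell'\le2r$. Then $L_r(w^T(w-M))\le0$.

The difference of the two sides of (8) is a nonnegative univariate polynomial of degree $T+1$, hence SOS. As $(T+1)\ell\le2r$, we may substitute $w$ and apply $L_r$. This gives
$$\frac{L_r(P(w))}{\tau_r}\le Ab^T\theta^{2r}\le C(b\,\theta^\ell)^T\longrightarrow0,$$
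contradicting (7).

*Step 3: the sign of $\Lambda(h)$.* As in the Lévy–Khintchine formula, we separate the mass at $Z$ from the rest. By (R3), there is $c_0>0$ such that $h-c_0Q$ has a positive semidefinite Hessian at each point of $Z$. Elements of $J$ can have arbitrary prescribed gradients on $Z$. So there are $q_k'\in J$ such that
$$h-c_0Q-\sum_k(q_k')^2$$
vanishes to third order at each point of $Z$. By the Chinese remainder theorem, this polynomial lies in $J^3$.

The ideal $J^3$ is spanned by the products $q^2v$ with $q,v\in J$. For these, (6) gives $\Lambda(q^2v)=\int q^2v\,d\varrho$. It also gives $\Lambda(q^2)\ge\int q^2d\varrho$ and $\Lambda(Q)=\mu(Z)+\int Q\,d\varrho$. Therefore
$$\Lambda(h)\ge c_0\,\mu(Z)+\int h\,d\varrho .$$
By Step 2, the right side is nonnegative, and it is positive unless $\mu=0$. On the other hand, $\mu(E)=\Lambda(Q)\le1$, and (4) gives
$$\Lambda(h)\le-c\,(1-\mu(E)).$$
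This is a contradiction whether or not $\mu=0$. ∎

### 3.5. The exact rate

**Theorem 3.5.** *Let $f$ be regular, and let $F$ be the support of its minimizer. Exactly one of the following cases occurs.*

1. *The form $h_F$ is SOS, and the hierarchy terminates.*
2. *The form $h_F$ is nonnegative on $\mathbb R^F$ but is not SOS. No level is tight, and $\varepsilon_r(f)^{1/r}\to0$.*
3. *The form $h_F$ takes a negative value. No level is tight, the constant in (1) satisfies $1<R_*<\infty$, and*
$$\lim_{r\to\infty}\varepsilon_r(f)^{1/r}=R_*^{-2}.$$

*Proof.* Propositions 3.1 and 3.2 give
$$\varepsilon_r(f_F)\le\varepsilon_r(f)\le C\varepsilon_{r-r_0}(f_F),$$
together with the statements on tightness. Since the degrees are even, $h_F$ takes a negative value if and only if it does so on $E$. The limits now follow from Propositions 3.3 and 3.4. Finally, (R1) implies that $h\ge0$ on a neighborhood of $\Delta_F$ in $E$. Hence $R_*>1$ by (2). ∎

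### 3.6. Matrices and higher order tensors

**Theorem 3.6.** *Fix a format of order $D$ and dimensions $n_i\ge2$. If $D\le2$, the hierarchy terminates for almost every tensor. If $D\ge3$, there is a nonempty open set of tensors $\mathcal A$ for which $\liminf_r\varepsilon_r(f_{\mathcal A})^{1/r}>0$. For these tensors no level is tight.*

*Proof.* Let $D\le2$. In the formats $(1)$ and $(1,1)$, the inequality $\lambda(\mathcal A)\le0$ implies $f_{\mathcal A}\in\mathcal N$ and $f_{\min}=0$, so level zero is tight. In the other cases, by Proposition 2.1 and Theorem 3.5, it suffices to show that $h_F$ is SOS.

In the formats $(1)$ and $(2)$, $h_F$ is a quadratic form with a local minimum, so it is positive semidefinite. In the format $(1,1)$, put $B=\mathcal A_F/\lambda(\mathcal A)$. A positive local maximum of a bilinear form on a product of spheres is its largest singular value. Thus $B$ has operator norm one, and
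$$\frac{4h_F}{\lambda(\mathcal A)}=(x^{\mathsf T}By-t_1t_2)^2+\|t_2x-t_1By\|^2+\big[\|x\|^2\|By\|^2-(x^{\mathsf T}By)^2\big]+(\|x\|^2+t_1^2)(\|y\|^2-\|By\|^2).$$
The bracket is SOS by Lagrange's identity, and the other terms are also SOS.

Now let $D\ge3$. In every block put $v=(e_1+e_2)/\sqrt2$ and $v'=(e_1-e_2)/\sqrt2$. Let
$$\mathcal A_0=v^{\otimes\alpha}+\theta\,(v')^{\otimes\alpha},\qquad1<\theta<D/2 .$$
Nonnegative maximizers of $\mathcal A_0$ are supported on the first two coordinates. Their blocks thus have the form $v\cos\phi_i+v'\sin\phi_i$ with $|\phi_i|\le\pi/4$. Put $u_i=|\tan\phi_i|$ and $u=\prod_iu_i^{\alpha_i/D}\le1$. Hölder's inequality gives
$$\mathcal A_0(x)\le\frac{1+\theta u^D}{\prod_i(1+u_i^2)^{\alpha_i/2}}\le\frac{1+\theta u^D}{(1+u^2)^{D/2}}\le1 .$$
The value one is reached only when all $u_i$ vanish. So $(v,\dots,v)$ is the unique nonnegative maximizer, whereas $\mathcal A_0(v',\dots,v')=\theta>1$.

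For $\mathcal A$ near $\mathcal A_0$, the support of every maximizer contains the first two coordinates of each block, and $\mathcal A(v',\dots,v')>\lambda(\mathcal A)>0$. Hence $h_F$ takes a negative value. Apply Propositions 3.1 and 3.3. ∎

## 4. Random Tensors

Fix a format of order $D\ge3$, and let all dimensions equal $n$. Let $\mathcal G$ be standard Gaussian with respect to the Hilbert–Schmidt norm. Constants in this section depend only on the format, and $n$ is large.

We use three standard facts.

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the lower tail.
- An array of fixed order with independent standard Gaussian entries and largest dimension $N$ has expected spectral norm $O(\sqrt N)$.
- Independent centered $N\times N$ random matrices, with $N\ge2$, satisfy the following consequence of [15]:
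$$\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}\le C\sqrt{\log N}\,\Big(\sum_i\mathbb E\|X_i\|_{\rm op}^2\Big)^{1/2}. \tag{9}$$

### 4.1. The support of the maximizer

**Lemma 4.1.** *There is $\delta>0$ such that, with probability at least $1-e^{-cn}$, we have $0<\lambda(\mathcal G)\le C\sqrt n$ and every maximizer has more than $\delta n$ nonzero entries in each block.*

*Proof.* The upper bound follows from the spectral norm estimate. For the support, it suffices to treat the first block. For a unit vector $v$, let $\Phi(v)$ be the maximum of $\mathcal G(v,\cdot)$ over the other nonnegative spheres. By rotation invariance, $M=\mathbb E\Phi(v)$ does not depend on $v$. Also $0\le M\le C\sqrt n$.

Let $y$ attain $\Phi(e_1)$. Writing $v=(v_1,v')$, we have
$$\mathcal G(v,y)=v_1^{\alpha_1}\Phi(e_1)+\sqrt{\alpha_1}\,v_1^{\alpha_1-1}\langle\xi,v'\rangle+(\text{terms of higher degree in }v').$$
Given $y$, the vector $\xi$ is standard Gaussian, and the remaining coefficients are centered and independent of $\xi$. Take $v_1=\cos\phi$, and let $v'\ge0$ maximize $\langle\xi,v'\rangle$ subject to $\|v'\|=\sin\phi$. For a small fixed $\phi>0$ and some $c_0>0$, this gives
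$$\mathbb E\lambda(\mathcal G)\ge M\cos^{\alpha_1}\phi+c\sqrt n\,\cos^{\alpha_1-1}\phi\,\sin\phi\ge M+4c_0\sqrt n .$$

Outside an event of probability $e^{-cn}$, we therefore have $\lambda(\mathcal G)\ge M+3c_0\sqrt n$, and $\Phi$ is $C\sqrt n$-Lipschitz. For small $\delta$, the unit vectors with at most $\delta n$ nonzero entries have a $(c_0/C)$-net of size at most
$$\binom n{\lfloor\delta n\rfloor}(3C/c_0)^{\delta n}\le e^{c_0^2n/4}.$$
Concentration and a union bound give $\Phi\le M+2c_0\sqrt n$ on all these vectors, except with probability $e^{-cn}$. None of them is then the first block of a maximizer. ∎

### 4.2. The SOS bound

Define
$$\operatorname{sos}(\mathcal A)=\min\{\gamma:\ \gamma g+f_{\mathcal A}\text{ is SOS}\}.$$
This function is subadditive. Flattening the coefficient tensor of $f_{\mathcal A}$ into a square matrix shows that $\operatorname{sos}(\mathcal A)\le\|\mathcal A\|$. Hence it is $1$-Lipschitz.

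The next lemma is a weak form of known lower bounds for random tensors [4, 9], and its proof follows their idea of perturbing a moment matrix. We give the details to cover the lifted formats of Section 2.2.

**Lemma 4.2.** *We have $\mathbb E\operatorname{sos}(\mathcal G)/\sqrt n\to\infty$.*

*Proof.* Fixing one block at a suitable unit vector removes that block at the cost of a constant factor. So it suffices to treat the formats $(D)$ with $D\ge3$, $(2,2)$, $(2,1)$ and $(1,1,1)$.

Choose $D$ disjoint groups of $m=\lfloor n/D\rfloor$ variables, with $\alpha_i$ groups in block $i$. Set each lifting variable to $\sqrt m$ and all other variables outside the groups to zero. Call a monomial *transversal* if it is a product of one variable from each group. Up to a positive constant factor, the transversal coefficients of $\mathcal G$ form a standard Gaussian array $S$. This array is independent of the other coefficients.

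Let $o$ be the number of odd blocks. We shall choose $\epsilon$ with $\epsilon m^{(D-1)/2}\to\infty$. On an event that depends only on $S$ and has probability at least $1/2$, we construct a functional $L$ that also depends only on $S$. We include $m^D/2\le\|S\|^2\le2m^D$ in this event. The functional will have three properties:

- It is nonnegative on the squares allowed in the definition of $\operatorname{sos}$.
- Its values on the transversal monomials are the entries of $\epsilon S$.
- $L(g)\le Cm^{(D+o)/2}$.

These properties give $\max\{\operatorname{sos}(\mathcal G),0\}\ge cm^{-D/2}L(\mathcal G)$ and $\mathbb E[L(\mathcal G)\mid S]\ge c\epsilon m^D$ on the event. Evaluation at a fixed point bounds the expected negative part of $\operatorname{sos}(\mathcal G)$ by one. Thus $\mathbb E\operatorname{sos}(\mathcal G)\ge c\epsilon m^{D/2}-1$, as required.

Below, $L_0$ denotes integration against the standard Gaussian measure in the chosen variables.

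*The case $D\ge4$.* Let $L=L_0$ on all nontransversal monomials, so that $L(g)=L_0(g)$. If $\deg q\le\lceil D/2\rceil$, then
$$L(q^2)=L_0(q^2)+\epsilon\sum_Iq_I^{\mathsf T}S_I\,q_{I^c}.$$
Here $I$ runs over the sets of $\lfloor D/2\rfloor$ or $\lceil D/2\rceil$ groups, and $S_I$ is the corresponding flattening. The vector $q_I$ lists the coefficients of the monomials with one variable from each group in $I$.

In the two highest allowed degrees, the monomial and monic Hermite coefficients of $q$ agree. So $L_0(q^2)\ge\sum_I\|q_I\|^2$. With high probability, all $\|S_I\|_{\rm op}\le Cm^{\lceil D/2\rceil/2}$. We may therefore take $\epsilon=cm^{-\lceil D/2\rceil/2}$. This suffices because $\lceil D/2\rceil\le D-2$.

*The case $D=3$.* Call the groups $x,y,z$, and put $\epsilon=m^{-7/8}$. Let
$$W_{jk,j'k'}=\sum_i\big(S_{ijk}S_{ij'k'}-\delta_{jj'}\delta_{kk'}\big).$$
Define
$$L(y_jy_{j'}z_kz_{k'})=\delta_{jj'}\delta_{kk'}+\epsilon^2\big(W_{jk,j'k'}+W_{jk',j'k}\big),$$
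and make the analogous definitions for the other two pairs of groups. On all other nontransversal monomials of degree at most four, let $L=L_0$.

Let $W'$ arrange the entries of $W$ with rows $(j,k')$ and columns $(j',k)$. Let $W''$ arrange them with rows $(j,j')$ and columns $(k,k')$. Up to permutations, each matrix is a sum of the centered versions of $S_i\otimes S_i^{\mathsf T}$ or $S_i\otimes S_i$, where the $S_i$ are the independent slices of $S$. By (9), their expected norms are $O(m^{3/2}\sqrt{\log m})$. With probability tending to one, all three pairs of groups thus satisfy
$$\epsilon^2\big(m+\|W'\|_{\rm op}+\|W''\|_{\rm op}\big)\le\tfrac12 .$$

By parity, the moment matrix splits according to the monomial types
$$\{x,yz\},\qquad\{y,xz\},\qquad\{z,xy\},\qquad\{1,xx,yy,zz\}.$$
Let $S_x$ be the $m\times m^2$ flattening of $S$. The first block is
$$\begin{pmatrix}I&\epsilon S_x\\ \epsilon S_x^{\mathsf T}&Y_x\end{pmatrix},\qquad Y_x=I+\epsilon^2(S_x^{\mathsf T}S_x-mI+W')\succeq\epsilon^2S_x^{\mathsf T}S_x .$$
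It is positive semidefinite, and so are the next two blocks.

For the last block, let $q=b+x^{\mathsf T}B_1x+y^{\mathsf T}B_2y+z^{\mathsf T}B_3z$ with symmetric $B_i$. In Frobenius norms,
$$L(q^2)\ge2\sum_i\|B_i\|^2-2\sum_{i<j}\|B_i\|\|B_j\|\ge0 .$$
So $L$ is nonnegative on the squares of all quadratic polynomials. Since $\operatorname{tr}Y_x=O(m^2)$, and likewise for $Y_y$ and $Y_z$, we also have $L(g)=O(m^2)$. This settles the formats $(3)$ and $(2,1)$.

In the format $(1,1,1)$, the last class is replaced by $\{1,xyz\}$. Set the moments of degree five to zero. Let $V=\operatorname{vec}(S)\operatorname{vec}(S)^{\mathsf T}$, and let $V^x,V^y,V^z$ be its partial transposes. Define the moments of tridegree $(2,2,2)$ by
$$X=\epsilon^2(V+V^x+V^y+V^z)+I_x\otimes Y_x+I_y\otimes Y_y+I_z\otimes Y_z,$$
where each factor acts on its own groups. The matrix $X$ is invariant under the three partial transposes, so this definition is consistent.

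For $q\in\mathbb R^{m^3}$ with $m\times m^2$ flattening $q_x$, put $K=q_xS_x^{\mathsf T}$. Then
$$q^{\mathsf T}(\epsilon^2V^x+I_x\otimes Y_x)\,q\ge\epsilon^2\big(\operatorname{tr}K^2+\|K\|^2\big)\ge0 .$$
The same holds for $y$ and $z$. Hence $X\succeq\epsilon^2V$, which says that the block $\{1,xyz\}$ is positive semidefinite. Finally, $\operatorname{tr}X=O(m^3)$ gives $L(g)=O(m^3)$. ∎

### 4.3. The probability of tightness

**Theorem 4.3.** *Fix a format of order at least three, and let $\mathcal G$ be a standard Gaussian tensor of this format with all dimensions equal to $n$. There are $c,C>0$ such that, for all large $n$,*
$$e^{-Cn}\le\mathbb P\big(\varepsilon_r(f_{\mathcal G})=0\text{ for some }r\big)\le e^{-cn}.$$

*Proof.* Suppose that the event of Lemma 4.1 occurs and that some level is tight. By Proposition 3.1, $h_F$ is SOS. Restricting further, we find $\lceil\delta n\rceil$ coordinates in each block whose subtensor $\mathcal G'$ satisfies
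$$\operatorname{sos}(\mathcal G')\le|f_{\min}|\le C\sqrt n .$$
For a fixed choice of coordinates, Lemma 4.2 and concentration bound the probability of this inequality by $e^{-2pn}$. There are at most $2^{pn}$ choices. This proves the upper bound.

For the lower bound, write
$$\mathcal G(x)=\xi\prod_i(x_1^{(i)})^{\alpha_i}+\mathcal G_1(x)+\mathcal G_2(x).$$
Here $\mathcal G_1$ collects the terms of total degree one in the variables other than the $x_1^{(i)}$, and $\mathcal G_2$ collects those of higher degree. The three parts are independent. On the nonnegative multi-sphere, put $\rho^2=\max_i\big(1-(x_1^{(i)})^2\big)$. Consider three events.

- All coefficients of $\mathcal G_1$ are negative. This has probability $2^{-p(n-1)}$.
- $|\mathcal G_2(x)|\le C_1\sqrt n\,\rho^2$ everywhere. For suitable $C_1$, the spectral norm estimate shows that this has probability at least $1/2$.
- $\xi>2C_1\sqrt n$. This has probability at least $e^{-Cn}$.

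On their intersection,
$$\mathcal G(x)\le\xi(1-\rho^2/2)+C_1\sqrt n\,\rho^2,$$
so the maximizer is $(e_1,\dots,e_1)$.

If there is no odd block, then $h_F=0$. Otherwise, for each of the $o$ odd blocks put
$$U_i=\big((x_1^{(i)})^2+t_i^2\big)^{(\alpha_i+1)/2},\qquad V_i=t_i\,(x_1^{(i)})^{\alpha_i}/c_i .$$
The binary forms $U_i\pm V_i$ are nonnegative, hence SOS. The form $h_F$ is a positive multiple of a squared monomial times
$$\prod_iU_i-\prod_iV_i=2^{1-o}\sum_{\substack{\zeta\in\{\pm1\}^o\\ \prod_i\zeta_i=-1}}\ \prod_i(U_i+\zeta_iV_i).$$
Thus $h_F$ is SOS. By Proposition 2.1 and Theorem 3.5, the hierarchy terminates almost surely on the intersection of the three events. ∎

## 5. Examples

**Example 5.1.** Let $f=-2(x_1+x_2)^4-3(x_1-x_2)^4$. On $E$, put $u=x_1-x_2$. Then $f_{\min}=-8$ and $h=u^2(4-u^2)$. So $f$ is regular, with $a=(\frac12,\frac12)$. For $|u|>2$, the maximum in (1) is attained at a vertex and equals $1+|u|$. Hence $R_*=3$ and
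$$\varepsilon_r(f)=9^{-r+o(r)}.$$

**Example 5.2.** Let $0<\delta<1$, $s=x_1+x_2$ and $f=s\,(x_2-\delta s)^2(x_2+\delta s)$. This quartic is regular, with $f_{\min}=0$ and $a=(1-\delta,\delta)$. It is negative on $E$ exactly at the points $z=(1+y,-y)$ with $y>\delta$. At these points,
$$\frac{1+y}{1-\delta}\le R(z)\le\max\Big\{\frac{1+y}{1-\delta},\ \frac y\delta\Big\}.$$
Thus $R_*=(1+\delta)/(1-\delta)$. Every number in $(0,1)$ therefore occurs as the limit in Theorem 3.5.

**Example 5.3.** Add $\delta\|x\|^4\sum_{j<k}(x_j-x_k)^2$ to the Motzkin form
$$x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2 .$$
For $\delta>0$, the sum is nonnegative and has a single zero on $E$, which is nondegenerate and lies at the barycenter. For small $\delta$ it is not SOS, because the SOS cone is closed. So the second case of Theorem 3.5 also occurs.

## 6. Conclusions

For regular multi-forms, the asymptotic behavior of the DNN hierarchy is determined by the face that contains the minimizer. In an exact certificate, the summand with nonnegative coefficients vanishes on that face, and the multiplier cancels. Higher levels can therefore close the gap only if the basic SOS bound is already tight there. If a point with mixed signs and the same or smaller support has a better objective value, the error decays at the geometric rate given by (1).

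For large Gaussian tensors of order at least three, termination is exponentially unlikely. We have not determined which of the two nonterminating cases of Theorem 3.5 is typical for them, or the precise rate in the second case.
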